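\documentclass{elsarticle}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\begin{frontmatter}

\title{Stacking a Shuffled Deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many cards of a large shuffled deck must be moved to make its colours a De Bruijn cycle (with two colours, about 11\% of them), by showing that De Bruijn cycles attain Shannon's bounds for lossy compression and contain optimal codes for noisy channels.
\end{abstract}

\end{frontmatter}

A magician who knows the order of a deck can let a spectator cut it and take $k$ consecutive cards, and can name those cards on hearing only their colours, provided no $k$-tuple of colours occurs twice around the deck~\cite{DG12}.  With $\sigma$ colours, the largest such deck has \(n = \sigma^k\) cards and its colours form a De Bruijn cycle of order $k$: a string of length $n$ that, read cyclically, contains every $k$-tuple exactly once.  Gagie~\cite{Gag06} derived lower bounds for compression from the facts that these strings have $k$th-order empirical entropy 0 and that there are many of them.  He later obtained further bounds by replacing the stacked deck with a shuffled one, for which the trick needs more cards to be drawn and sometimes fails~\cite{Gag10}.  Throughout, the alphabet \(\Sigma = \{0, \ldots, \sigma - 1\}\) is fixed, \(\sigma \geq 2\), $k$ tends to infinity, logarithms are to base 2 unless marked otherwise, and the rotations of a cycle count as different strings.

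\begin{theorem}[van Aardenne-Ehrenfest and de Bruijn, 1951~\cite{AEB51}] \label{thm:count}
The number of De Bruijn cycles of order $k$ is \((\sigma!)^{\sigma^{k - 1}} = 2^{\rho n}\), where \(\rho = (\log \sigma!) / \sigma\).
\end{theorem}

Here we ask how far apart Gagie's two decks are.  If the magician is handed a shuffled deck of $n$ cards and wants the trick to be certain, how many cards must be moved?  With two colours there are \(2^{n / 2}\) targets, each with about \(2^{h (\epsilon) n}\) strings within Hamming distance $\epsilon n$, where $h$ is the binary entropy function.  The fraction moved must therefore be at least about \(h^{-1} (1 / 2) = 0.1100\ldots\).  Independently chosen random targets would attain this bound, but De Bruijn cycles are highly constrained, and unevenly so: when we write one from left to right, the first characters are nearly all free and the last are nearly all forced.  We show that the counting bound is nevertheless the right answer, for every $\sigma$, and that the cards to move can be found in near-linear time (Theorem~\ref{thm:deck}).  The same holds for any memoryless source and any per-character cost (Theorem~\ref{thm:cost}), and there is a dual result for noisy channels (Theorem~\ref{thm:channel}).

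We have not found this question in the literature.  The closest work we know is by Elishco, Gabrys, Yaakobi and M\'edard~\cite{EGYM21}, who showed that \(\sigma^{N - o (N)}\) strings of length $N$ have no repeated $k$-tuple when \(k = \lfloor a \log_\sigma N \rfloor\) for a constant \(a > 1\).  By concentration of measure, \(o (N)\) changes then suffice; that argument does not apply to De Bruijn cycles, which are exponentially rare.  Yehezkeally and Polyanskii~\cite{YP21} studied strings that remain free of repeats after substitutions, and Coppersmith, Rhoades and VanderKam~\cite{CRV17} counted De Bruijn cycles by a distance between feedback functions, rather than between strings.  In the De Bruijn covering codes of Chung and Cooper~\cite{CC04} (see also~\cite{TV26}) the codewords are the windows of a single cycle, whereas for us each whole cycle is one codeword.

We start with a small model of the problem.  A \emph{routing} of \(\Sigma^\ell\) is a composition \(f = g_\ell \circ \cdots \circ g_1\) in which $g_j$ is a permutation of \(\Sigma^\ell\) that changes only the $j$th character.  That is,
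\[g_j (v c w) = v \, \pi_{v, w} (c) \, w
\qquad (v \in \Sigma^{j - 1},\ c \in \Sigma,\ w \in \Sigma^{\ell - j})\,,\]
where each \emph{switch} \(\pi_{v, w}\) is a permutation of $\Sigma$; these are the switches of a butterfly network.  Notice that \(a \mapsto f (a)_{\leq j} \, a_{> j}\) is a bijection for every $j$.  The \emph{table} of $f$ lists \(f (a)\) for all inputs \(a \in \Sigma^\ell\), and so has \(m = \ell \sigma^\ell\) characters.  There are \((\sigma!)^{\ell \sigma^{\ell - 1}} = 2^{\rho m}\) ways to set the switches, so tables have the same rate as De Bruijn cycles.

The advantage of tables is that their freedom can be spread evenly.  If we route the inputs in colexicographic order (comparing last characters first), then input $a$ turns out to have exactly \(\sigma - a_j\) choices at step $j$.  For a typical $a$, this averages $\rho$ bits per step all along its route.  Each input thus sees a random tree code, and we can adapt the classical analysis of those codes~\cite{Jel69,Gal74} in the style of soft covering~\cite{Wyn75,HV93}.

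Fix a memoryless channel $W$ from $\Sigma$ to a finite alphabet $\Gamma$.  Let $q$ be its output distribution and $I_W$ its mutual information when the input is uniform; we assume \(q > 0\), discarding letters if necessary.  We write $D$ for relative entropy.

\begin{lemma} \label{lem:table}
Choose the switches independently and uniformly at random, send the table through $W$, and let $P$ be the distribution of the output.  Then
\[D (P \,\|\, q^m) \leq m \left( \max (I_W - \rho, 0) + O (\ell^{-1 / 2}) \right).\]
\end{lemma}

\begin{proof}
Let \(X_a = f (a)\) and let $Y_a$ be its noisy copy.  Each $X_a$ is uniform on \(\Sigma^\ell\), since every step uses a new switch.  Let $F_a$ be the list of the \(X_{a'}\) with $a'$ colexicographically earlier than $a$.  Given $F_a$, the string $Y_a$ is independent of the earlier \(Y_{a'}\), so by the chain rule and convexity,
\begin{equation} \label{eq:chain}
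D (P \,\|\, q^m) \leq \sum_a \E \, D (P_{Y_a \mid F_a} \,\|\, q^\ell)\,.
\end{equation}
Learning \(X_{a'}\) is the same as learning one value of each switch on its route.  Given $F_a$, therefore, the switches are still independent, and each is uniform among the permutations having the revealed values.

Fix $a$, and call a string $b$ of length at most $\ell$ \emph{available} if
\[b_j \notin \pi_{b_{< j}, a_{> j}} (\{0, \ldots, a_j - 1\}) \quad \mbox{for all } j \leq |b|\,.\]
The set $T$ of available strings of length $\ell$ has size \(\prod_j (\sigma - a_j)\).  We claim that if $v$ is available and has length \(j - 1 < \ell\), then $F_a$ reveals the values of \(\pi_{v, a_{> j}}\) at exactly the arguments \(c < a_j\).  Each argument $c$ is used by exactly one input $a'$, and this input ends with \(c \, a_{> j}\).  It is earlier than $a$ if \(c < a_j\) and later if \(c > a_j\).  If \(c = a_j\), we show by induction on $j$ that it is not earlier.  For \(j = 1\) it is $a$ itself.  For \(j > 1\) it left the switch \(\pi_{v_{< j - 1}, a_{> j - 1}}\) with value \(v_{j - 1}\), so \(a'_{j - 1} \geq a_{j - 1}\) because $v$ is available.  If the inequality is strict then $a'$ is later than $a$, and otherwise the inductive hypothesis applies.  This proves the claim.

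It follows that $F_a$ determines $T$, and that \(\Pr [X_a = b \mid F_a] = \prod_j (\sigma - a_j)^{-1}\) for each \(b \in T\).  That is, $X_a$ is uniform on $T$ given $F_a$.  The term for $a$ in~(\ref{eq:chain}) is thus \(\E \log Z\), where
\[Z = \frac{1}{|T|} \sum_{b \in T} \prod_{i = 1}^\ell \frac{W (y_i \mid b_i)}{q (y_i)}
\qquad \mbox{and} \qquad y = Y_a\,.\]

Now condition only on \(X_a = x\) and \(Y_a = y\), and put
\[S_j = \sum_{i \leq j} \log \frac{W (y_i \mid x_i)}{q (y_i) \, (\sigma - a_i)}\,.\]
The string \(b = x\) contributes \(2^{S_\ell}\) to $Z$.  If $b$ first differs from $x$ at position $j$, then the switches \(\pi_{b_{< i}, a_{> i}}\) with \(i > j\) are not on the route of $a$, so they remain independent and uniform.  Hence \(b \in T\) with probability at most \(\prod_{i > j} (\sigma - a_i) / \sigma\).  Since \(\sum_c W (y_i \mid c) / q (y_i) = \sigma\), the total expected contribution of all such $b$ is at most
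\[\frac{1}{|T|} \cdot \prod_{i < j} \frac{W (y_i \mid x_i)}{q (y_i)} \cdot \sigma \cdot \prod_{i > j} (\sigma - a_i)
\leq \sigma \, 2^{S_{j - 1}}\,.\]
By Jensen's inequality, \(\E \log Z \leq \log (\sigma \ell + 1) + \E \max_{0 \leq j \leq \ell} S_j\).

Finally, choose $a$ uniformly at random.  The increments of $S_j$ are then independent and identically distributed, take finitely many values, and have mean \(I_W - (1 / \sigma) \sum_c \log (\sigma - c) = I_W - \rho\).  By Doob's $L^2$ inequality,
\[\E \max_j S_j \leq \ell \max (I_W - \rho, 0) + O (\sqrt{\ell})\,.\]
Substituting in~(\ref{eq:chain}), which has \(\sigma^\ell\) terms, completes the proof.
\end{proof}

We want to assemble a De Bruijn cycle almost entirely out of tables.  Recall that De Bruijn cycles are the Euler tours of the graph whose vertices are the \((k - 1)\)-tuples and whose edges are the $k$-tuples, each leading from its prefix to its suffix.  To find long chains of butterflies in this graph, we give most $k$-tuples a phase that survives the rewriting of most of their characters.  We use runs of zeros for this, a device familiar from layouts of the shuffle-exchange graph~\cite{KLLM83}.  A \emph{box} is a subset of \(\Sigma^k\) obtained by fixing the characters in some positions and leaving the other positions \emph{free}.  Let
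\[d = \left\lfloor \tfrac{1}{2} \log_\sigma k \right\rfloor
\qquad \mbox{and} \qquad
B = (\sigma d)^{2 \lceil k / d \rceil} = n^{o (1)}\,.\]

\begin{lemma} \label{lem:boxes}
There is a family of at most $B$ disjoint boxes, each with at least \(k - \log_\sigma (k^2 B)\) free positions, such that rotating the words in these boxes by \(0, \ldots, k - 1\) positions never produces the same $k$-tuple twice.  The $k$-tuples not produced number \(o (n)\), and can be partitioned into at most $B$ closed trails.
\end{lemma}

\begin{proof}
Divide the $k$ positions into consecutive blocks of length $d$, the last possibly shorter.  Given a word \(x \in \Sigma^k\), free the positions that lie strictly between the first and last non-zero characters of their block, and fix the rest.  The resulting boxes partition \(\Sigma^k\).  There are at most $B$ of them, since there are at most \((\sigma d)^2\) possibilities for each block.

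Let \(M (x)\) be the set of positions, modulo $k$, at which a cyclic occurrence of $0^d$ starts in $x$.  Any $d$ consecutive positions that include a free one also include a fixed non-zero character, so $M$ is constant on each box.  Call $x$ \emph{regular} if the $k$ cyclic shifts of \(M (x)\) are distinct, and \emph{aligned} if, in addition, \(M (x)\) is lexicographically least among them.  Every regular word arises in exactly one way by rotating an aligned word.  Our family consists of the boxes of aligned words that have size at least \(n / (k^2 B)\).  The rotations of the words in the smaller aligned boxes number at most \(n / k\).

If $x$ is not regular then \(M (x)\) is invariant under a non-trivial subgroup of the shifts, and so under a shift $j$ with \(k / 3 \leq j \leq k / 2\).  The windows of length $d$ at offsets $i d$ and \(i d + j\), for \(0 \leq i < \lfloor k / (3 d) \rfloor\), are all disjoint.  For a random $x$ and each $i$, exactly one of the two windows is $0^d$ with probability \(2 \sigma^{-d} (1 - \sigma^{-d}) \geq k^{-1 / 2}\).  The fraction of words that are not regular is therefore at most \(k (1 - k^{-1 / 2})^{\lfloor k / (3 d) \rfloor} = o (1)\).

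The set $L$ of $k$-tuples left over is closed under rotation, and the distinct rotations of a word form a closed trail, so each connected component of $L$ has an Euler tour.  Two words of $L$ that differ in only one position are in the same component, because rotating that position to the front gives two edges entering the same vertex.  A box contained in $L$ thus lies in a single component.  Every word of $L$ has a rotation in such a box (either one of irregular words or a small aligned one), so there are at most $B$ components.
\end{proof}

Choosing a table well requires knowing where in the finished cycle its characters will land.  We therefore lay out one De Bruijn cycle in advance and then rewrite it in place.  The layout adapts the perfect necklaces of \'Alvarez, Becher, Ferrari and Yuhjtman~\cite{ABFY16}, and the rewriting uses the theorem of Bene\v{s}~\cite{Ben65} that every permutation of \(\Sigma^r\) is a composition of \(2 r - 1\) permutations that each change only one coordinate (see~\cite[Theorem~3]{BGT14} for this formulation).  To decompose a permutation $\psi$, we properly colour with $\Sigma$ the edges of the $\sigma$-regular bipartite multigraph having an edge from \(z_{> 1}\) to \(\psi (z)_{> 1}\) for each $z$.  We overwrite $z_1$ with the colour of its edge, recurse on all the colour classes simultaneously, and finally write \(\psi (z)_1\).  With Schrijver's edge-colouring algorithm~\cite{Sch98}, this takes \(\sigma^r r^{O (1)}\) time.

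\begin{lemma} \label{lem:moves}
Let \(\ell = o (k)\) and \(m = \ell \sigma^\ell\).  There is a deterministic procedure that fills in a string of length $n$ during a fixed number \(K = (1 - o (1)) n / m\) of moves, as follows.  In each move it names a list of $m$ unfilled positions, which depends only on the earlier moves; we then choose any routing of \(\Sigma^\ell\), and its table is written in those positions.  After the last move, whatever our choices, it fills the remaining positions so as to form a De Bruijn cycle.  It takes \(n k^{O (1)}\) time in all.
\end{lemma}

\begin{proof}
Let $C$ be a box from Lemma~\ref{lem:boxes}.  If \(x, x' \in C\) and \(0 \leq i < k\), then the $k$-tuple at offset $i$ in $x x'$ is the rotation by $i$ of the \emph{hybrid} \(x'_{\leq i} \, x_{> i}\), which is also in $C$.  Concatenate the words of $C$ cyclically in lexicographic order.  The successor $x'$ of $x$ is obtained by adding 1, with wrap-around, to the number spelled by the free positions.  Thus \(x_{> i}\) determines \(x'_{> i}\), and the hybrid determines $x'$.  For each $i$, then, the hybrids run through $C$ exactly once, and the concatenation is a closed trail consisting of all the rotations of the words of $C$.

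We have now partitioned the edges of the graph into at most $2 B$ closed trails.  While more than one remains, two of them share a vertex, and we merge them by exchanging the successors of two edges entering it.  The result is a De Bruijn cycle $s_0$ in which at most $4 B$ edges have had their successors changed.

Let \(t = \lceil \log_\sigma (k^3 B) \rceil = o (k)\).  If $C$ has \(r + t\) free positions, write \([z, u]\) for the word of $C$ whose first $r$ free positions spell \(z \in \Sigma^r\) and whose last $t$ spell the number $u$ in base $\sigma$.  Note that \(r = k - o (k)\), uniformly over the boxes.  Divide \(0, \ldots, \sigma^t - 1\) into runs of $k^2$ consecutive numbers, dropping the remainder.  A box and a run \(u_1, \ldots, u_{k^2}\) define a \emph{panel}, whose \emph{rows} are the strings
\[[z, u_1] \, [z, u_2] \cdots [z, u_{k^2}] \qquad (z \in \Sigma^r)\,.\]
Each row is a substring of the trail of $C$, and no two rows share a $k$-tuple.  Discard the panels that contain an edge whose successor was changed.  Since \(k \sigma^{r + t} \leq n\), a panel has \(k^3 \sigma^r \leq n / (k B)\) characters, so we discard at most \(4 n / k\) characters; the dropped remainders account for at most \(n / k\) more.  The rows of the surviving panels are cyclic substrings of $s_0$ with total length \(n - o (n)\).

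Suppose \(f_1, \ldots, f_{k^2 - 1}\) are routings of \(\Sigma^r\) whose composition is the identity, and let \(\phi_e = f_{e - 1} \circ \cdots \circ f_1\), with $\phi_1$ the identity.  We may rewrite a panel by replacing the $e$th word of row $z$ by \([\phi_e (z), u_e]\), for every $e$ and $z$.  To see this, fix $e$ and $i$ and consider, over all the rows, the hybrids at offset $i$ of words $e$ and \(e + 1\).  Their first $r$ free positions run through \(\Sigma^r\) exactly once, because $f_e$ is a routing, and their other positions depend neither on $z$ nor on the routings.  Since the last word of each row is unchanged, the rows together contain the same $k$-tuples as before.  The first word of each row is unchanged too, so any $k$-tuple of $s_0$ that includes a rewritten position lies within that position's row.  Hence we can rewrite all the panels independently and still have a De Bruijn cycle.

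In each panel, we reserve the last \(2 k - 1\) routings for returning to the identity.  This is possible by Bene\v{s}'s theorem, as a permutation that changes only one coordinate is a routing.  The other routings $f_e$ are built in order, by moves.  Divide the $r$ coordinates into groups of $\ell$ consecutive ones, leaving fewer than $\ell$ unchanged at the end, and treat the groups from left to right.  When we reach a group, the rows' current strings are a permutation of \(\Sigma^r\).  They fall into classes of \(\sigma^\ell\) strings that agree outside the group, and within a class each \(a \in \Sigma^\ell\) occurs in the group exactly once.  One move applies a routing of \(\Sigma^\ell\) to one class.  This writes its table in the group's positions in word \(e + 1\) of those rows; the positions are determined by earlier moves and are not written again.  The resulting $f_e$ is a routing of \(\Sigma^r\).

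The moves fill at least a \((1 - 2 / k) (r - \ell) / k = 1 - o (1)\) fraction of each surviving panel, which gives the value of $K$.  As for the time, the boxes are found by examining each $k$-tuple, the trails are merged in one scan of the vertices using a union-find structure, and each panel takes \(\sigma^r k^{O (1)}\) time.
\end{proof}

Now let $q$ be any distribution with full support on a finite alphabet $\Gamma$, and let \(\cost : \Sigma \times \Gamma \to [0, 1]\).  The cost of a string $s$ against a string $y$ is \(\sum_i \cost (s_i, y_i)\).  Define
\[\Delta = \min \left\{ \E \, \cost (X, Y) \, : \, X \mbox{ uniform on } \Sigma,\ Y \sim q,\ I (X; Y) \leq \rho \right\}.\]
This is the distortion-rate function with a prescribed output distribution~\cite{SLY15}, evaluated at rate $\rho$.  To pass from Lemma~\ref{lem:table} to costs we use Marton's inequality~\cite{Mar86}: any distribution $P$ on \(\Gamma^m\) can be coupled with $q^m$ so that the expected Hamming distance is at most \(\sqrt{m D (P \,\|\, q^m)}\).

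\begin{theorem} \label{thm:cost}
Let the $n$ characters of $y$ be drawn independently from $q$.  With probability \(1 - 2^{- \Omega (\sqrt{n})}\), every De Bruijn cycle costs at least \((\Delta - o (1)) n\) against $y$, and a deterministic algorithm running in \(n \log^{O (1)} n\) time finds one that costs at most \((\Delta + o (1)) n\).
\end{theorem}

\begin{proof}
Every De Bruijn cycle $s$ is balanced, i.e., contains each character \(n / \sigma\) times.  By the method of types~\cite{CK11}, the pair \((s, y)\) has a given joint empirical distribution $J$ with probability at most \(2^{- n D (J \| U \times q)}\), where $U$ is uniform on $\Sigma$.  There are \(2^{\rho n}\) cycles and polynomially many $J$.  So, with probability \(1 - 2^{- \Omega (\sqrt{n})}\), every cycle has \(D (J \,\|\, U \times q) \leq \rho + n^{-1 / 2}\) and, by Hoeffding's inequality, the letter frequencies of $y$ are within \(n^{-1 / 4}\) of $q$.  Any limit of such distributions $J$ has marginals $U$ and $q$ and mutual information at most $\rho$, so the lower bound follows by compactness.

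For the upper bound, let $W$ be the channel from $X$ to $Y$ in a pair attaining $\Delta$.  The expected cost of a random table against its noisy copy is $\Delta m$.  As \(I_W \leq \rho\), Lemma~\ref{lem:table} and Marton's inequality let us couple that copy with a sample from $q^m$ at expected distance \(O (m \ell^{-1 / 4})\).  The cheapest table against a sample from $q^m$ therefore has expected cost at most \((\Delta + O (\ell^{-1 / 4})) m\).

Take the largest $\ell$ with \(2^{\rho m} \leq k\), so that \(\ell \to \infty\) and \(m = O (\log k)\).  Run the procedure of Lemma~\ref{lem:moves}; in each move, try all the routings and choose the cheapest against the characters of $y$ in the named positions.  Those characters have not been read before, so the costs of the moves are independent and identically distributed in \([0, m]\), with mean at most \((\Delta + o (1)) m\).  By Hoeffding's inequality, their sum exceeds its mean by \(n / k\) with probability at most \(\exp (- 2 n / (k^2 m))\).  The remaining positions cost \(o (n)\).
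\end{proof}

For example, suppose the audience picks each position of a two-colour deck independently with probability $p$, and demands a random colour there.  Take \(\Gamma = \{0, 1, *\}\), with $*$ meaning no demand, and charge 1 for each demand not met.  The only pair \((X, Y)\) with cost 0 has \(I (X; Y) = p\), so the magician can meet all but \(o (n)\) of the demands with a De Bruijn cycle if and only if \(p \leq 1 / 2\).

To return to our original question, let $\delta$ be the unique solution in \((0, 1 - 1 / \sigma)\) of
\[h (\delta) + \delta \log (\sigma - 1) = \log \sigma - \frac{\log \sigma!}{\sigma}\,.\]
For two colours \(\delta \approx 0.1100\), and for four suits \(\delta \approx 0.1515\).

\begin{theorem} \label{thm:deck}
Let $y$ be a uniformly random string in \(\Sigma^n\), or the sequence of colours of a shuffled deck with \(n / \sigma\) cards of each colour.  With high probability, the Hamming distance from $y$ to the nearest De Bruijn cycle is \((\delta + o (1)) n\), and a cycle at distance \((\delta + o (1)) n\) can be found in \(n \log^{O (1)} n\) time.
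\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cost} with $q$ uniform on $\Sigma$ and cost 1 for each mismatch.  By Fano's inequality, \(\Pr [X \neq Y] < \delta\) implies \(I (X; Y) > \rho\), while the symmetric channel with error probability $\delta$ has \(I (X; Y) = \rho\).  Thus \(\Delta = \delta\).  A shuffled deck is a uniformly random string conditioned on being balanced, an event of probability at least \((n + 1)^{- \sigma}\), so the failure probability remains \(2^{- \Omega (\sqrt{n})}\).
\end{proof}

\noindent Since the deck and the cycle are both balanced, the magician need only permute the mismatched cards among themselves.  With two colours, about \(0.055 n\) swaps of a red card with a black one are necessary and sufficient.  Our \(o (1)\) terms vanish very slowly, however, and say nothing about a deck of 52 cards.

The same lemmas also describe how many stacked decks can be told apart when the colours of all the cards are reported unreliably.  If each of two colours is misreported independently with probability at most $\delta$, for instance, then \(2^{n / 2 - o (n)}\) of the \(2^{n / 2}\) De Bruijn cycles can be distinguished.  (We do not know whether a uniformly random De Bruijn cycle can be recovered up to the same threshold.)  We use Feinstein's lemma~\cite{Fei54}: if $S$ is a random channel input, $Y$ is the output, $Q$ is the distribution of $Y$ and \(\iota = \log (W (Y \mid S) / Q (Y))\), then for every positive integer $N$ and every \(\gamma > 0\) there is a code with $N$ codewords in the support of $S$ whose maximum error probability is at most \(\Pr [\iota \leq \log N + \gamma] + 2^{- \gamma}\).

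\begin{theorem} \label{thm:channel}
For every memoryless channel $W$ from $\Sigma$ to a finite alphabet, there is a code consisting of \(2^{(\min (I_W, \rho) - o (1)) n}\) De Bruijn cycles whose maximum error probability is \(o (1)\).  The constant \(\min (I_W, \rho)\) cannot be increased.
\end{theorem}

\begin{proof}
Take $\ell$ as in the proof of Theorem~\ref{thm:cost}, and let $S$ be the cycle produced by Lemma~\ref{lem:moves} from independent, uniformly random routings \(R_1, \ldots, R_K\).  The routings before $R_j$ determine the positions of its table, and each character of the table is uniform, so by Lemma~\ref{lem:table},
\[I (R_j; Y \mid R_1, \ldots, R_{j - 1})
\geq m I_W - D (P \,\|\, q^m)
\geq (\min (I_W, \rho) - o (1)) m\,.\]
Summing over $j$ gives \(\E \, \iota = I (S; Y) \geq (\min (I_W, \rho) - o (1)) n\).  By Feinstein's lemma, it is enough to show that $\iota$ satisfies such a bound with high probability.

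Every possible value of $S$ has probability at least \(2^{- \rho m K} \geq 2^{- \rho n}\), so \(\iota \leq \rho n\) always.  If \(I_W \geq \rho\), we apply Markov's inequality to \(\rho n - \iota\).  If \(I_W < \rho\), we write
\[\iota = \log \frac{W (Y \mid S)}{q^n (Y)} - \log \frac{Q (Y)}{q^n (Y)}\,.\]
Given $S$, the first logarithm is a sum of $n$ bounded independent terms, and the sum has mean \(n I_W\) because $S$ is balanced; so it is \(n I_W - o (n)\) with high probability.  The second has mean \(n I_W - \E \, \iota = o (n)\), and its negative part has mean at most \(\E [q^n (Y) / Q (Y)] \log e \leq \log e\).  By Markov's inequality it is \(o (n)\) with high probability, as required.

Conversely, the rate cannot exceed $\rho$, by Theorem~\ref{thm:count}.  Any random balanced input $S$ has \(I (S; Y) = n I_W - D (Q \,\|\, q^n) \leq n I_W\), so by Fano's inequality the rate cannot exceed $I_W$ either.
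\end{proof}

\end{document}
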